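# A Short Proof of Generic Stability for Semi-Infinite Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Long, Peng, Sun and Li stated that the weakly efficient solution mapping of semi-infinite vector optimization is continuous at every point of a dense $G_\delta$ set of problems. The problems are feasible, have bounded data and are posed on a compact convex set. Their objectives are upper and lower semicontinuous with respect to a cone with nonempty interior, and their constraints are cone-lower semicontinuous and naturally quasiconvex. We give a short proof under the same hypotheses, using one category argument and a perturbation of the objective by a distance function. We also show that the assertion on which the published proof rests, upper semicontinuity of the solution mapping at every problem, is false.

**Key words:** *generic stability, semi-infinite vector optimization, weakly efficient solution, essential problem, Baire category*

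**Mathematics Subject Classification:** *90C29; 90C34; 49K40*

## 1 Introduction

An optimization problem is called essential if each of its solutions can be approximated by solutions of all sufficiently close problems. Simple problems can fail to be essential, so one asks whether most problems are essential in the sense of Baire category. The customary approach is to show that the solution mapping is upper semicontinuous with compact values, and then to apply a theorem of Fort [2].

Yu [11] studied essential weakly efficient solutions in multiobjective optimization, and Xiang and Zhou [10] studied essential efficient solutions. Luo [6] and Long, Huang and Tang [3] treated set-valued objectives. For semi-infinite problems, Fan, Cheng and Wang [1] considered the density of stable problems with convex continuous data in finite dimensions. Long, Peng, Sun and Li [4, Theorem 4.8 and Corollary 4.9] stated generic essentiality and generic continuity in Banach spaces, with nonconvex objectives and cone-semicontinuous data. This is the theorem proved here.

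The only earlier argument that we know in this generality is the one in [4]. It takes the closedness of the feasible set mapping from [8] and the existence of solutions from [5]. It then asserts that the feasible set mapping is lower semicontinuous everywhere, deduces that the solution mapping is upper semicontinuous everywhere, and applies Fort's theorem. Both semicontinuity assertions fail for a linear problem in one variable (Example 4.3). Fort's theorem therefore does not apply to the solution mapping on the whole space of problems.

Our proof needs neither assertion. We remove the boundaries of countably many explicit open sets and check continuity at each remaining problem. Beyond elementary facts about metric spaces, we quote only the Baire and Hahn–Banach theorems. No constraint qualification is assumed, and the constraint cone may have empty interior.

The individual devices are known. Removing boundaries indexed by a countable base is the classical way to prove results of Fort's type, also for quasicontinuous multifunctions (see [7] for that notion). The perturbation $f+\varepsilon\|\cdot-x\|e$, with $e$ interior to the ordering cone, is standard in the study of well-posedness; see Rocca [9, Theorem 4.1]. What we add is their combination, which handles the moving feasible set and the solution set at once.

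Section 2 gives the setting and a lemma on limits. Section 3 shows that every feasible point is dominated by a weakly efficient solution. Section 4 contains the counterexample and the main theorem.

## 2 Preliminaries

Let $A$ be a nonempty compact convex subset of a normed space $X$, and let $T$ be a nonempty compact Hausdorff space. Let $Y$ and $Z$ be Banach spaces with closed convex cones $C\subseteq Y$ and $K\subseteq Z$, where $\operatorname{int}C\ne\emptyset$. For a cone $P$, write $u\le_P v$ if $v-u\in P$, and $u<_P v$ if $v-u\in\operatorname{int}P$. The problem is

$$
\text{(SIVP)}\qquad \operatorname{Min}_C f(x)\quad\text{subject to}\quad x\in A,\quad g(x,t)\le_K b(t)\ \text{ for all } t\in T.
$$

**Definition 2.1.** Let $h$ map a metric space $E$ into a normed space with a closed convex cone $P$.

(i) The map $h$ is *$P$-lower semicontinuous* if $\operatorname{dist}(h(x_n)-h(x),P)\to0$ whenever $x_n\to x$. Equivalently, whenever $x_n\to x$ there are $w_n\to0$ with $h(x)+w_n\le_P h(x_n)$. It is *$P$-upper semicontinuous* if $-h$ is $P$-lower semicontinuous.

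(ii) For $E=A$, the map $h$ is *naturally quasi $P$-convex* if for all $x,y\in A$ and $\lambda\in[0,1]$ there is $\mu\in[0,1]$ with
$$
h(\lambda x+(1-\lambda)y)\le_P\mu h(x)+(1-\mu)h(y). \tag{2.1}
$$

Part (i) is the sequential form of [4, Definition 2.3]. Continuous maps are $P$-lower semicontinuous, and so are sums of two $P$-lower semicontinuous maps.

We use the space of problems of [4]. Let $\Theta$ consist of the pairs $\sigma=(g,b)$ such that:

- $g:A\times T\to Z$ is bounded, and each $g(\cdot,t)$ is $K$-lower semicontinuous and naturally quasi $K$-convex;
- $b:T\to Z$ is continuous;
- the feasible set $F(\sigma):=\{x\in A: g(x,t)\le_K b(t)\text{ for all }t\in T\}$ is nonempty.

Let $M$ consist of the pairs $\pi=(f,\sigma)$, where $\sigma\in\Theta$ and $f:A\to Y$ is bounded, $C$-lower semicontinuous and $C$-upper semicontinuous. Its metric is
$$
\rho(\pi,\pi'):=\|f-f'\|_\infty+\|g-g'\|_\infty+\|b-b'\|_\infty,
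$$
and the last two terms give the metric of $\Theta$. The weakly efficient solution set is
$$
\Gamma(\pi):=\{x\in F(\sigma):\text{ no } y\in F(\sigma)\text{ satisfies } f(y)<_C f(x)\}.
$$

**Definition 2.2.** A set-valued mapping $\Phi$ is *upper semicontinuous* at $p$ if every open set containing $\Phi(p)$ contains $\Phi(p')$ for all $p'$ near $p$. It is *lower semicontinuous* at $p$ if every open set meeting $\Phi(p)$ meets $\Phi(p')$ for all $p'$ near $p$. It is *continuous* at $p$ if both hold. A problem $\pi\in M$ is *essential* if $\Gamma$ is lower semicontinuous at $\pi$.

Since $F$ has nonempty values, it is lower semicontinuous at $\sigma$ exactly when, for all $\sigma_n\to\sigma$ and $x\in F(\sigma)$, there are $x_n\in F(\sigma_n)$ with $x_n\to x$.

If $C=Y$, then $\Gamma$ is identically empty and the main theorem is trivial. From now on $C\ne Y$, so that $0\notin\operatorname{int}C$. We fix $e\in\operatorname{int}C$.

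**Lemma 2.3.** *In the setting of Definition 2.1, let $P$-lower semicontinuous maps $h_n$ converge uniformly to $h$. Then $h$ is $P$-lower semicontinuous. Moreover, whenever $x_n\to x$:*

(i) *if $h_n(x_n)\le_P0$ for all $n$, then $h(x)\le_P0$;*

(ii) *if $0<_P h(x)$, then $0<_P h_n(x_n)$ for all large $n$.*

*Proof.* Let $x_n\to x$. As $\operatorname{dist}(\cdot,P)$ is 1-Lipschitz, for every $m$ we have
$$
\limsup_{n}\operatorname{dist}(h(x_n)-h(x),P)\le2\|h-h_m\|_\infty .
$$
Hence $h$ is $P$-lower semicontinuous. Since also $h_n(x_n)-h(x_n)\to0$, there are $w_n\to0$ with $h(x)+w_n\le_P h_n(x_n)$. Now (i) follows because $P$ is closed, and (ii) because $\operatorname{int}P$ is open and $\operatorname{int}P+P\subseteq\operatorname{int}P$. □

## 3 Existence of Dominating Weakly Efficient Solutions

Let $(f_n,\sigma_n)\to(f,\sigma)$ in $M$, and let $x_n\to x$ and $y_n\to y$ in $A$. Apply Lemma 2.3 to the maps $g_n(\cdot,t)-b_n(t)$ on $A$ for each $t$, and to the maps $(u,v)\mapsto f_n(u)-f_n(v)$ on $A\times A$. This gives

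$$
x_n\in F(\sigma_n)\text{ for all }n\quad\Longrightarrow\quad x\in F(\sigma), \tag{3.1}
$$
$$
f_n(y_n)\le_C f_n(x_n)\text{ for all }n\quad\Longrightarrow\quad f(y)\le_C f(x), \tag{3.2}
$$
$$
f(y)<_C f(x)\quad\Longrightarrow\quad f_n(y_n)<_C f_n(x_n)\text{ for all large }n. \tag{3.3}
$$

The next statement is a form of the classical domination property; compare [5].

**Proposition 3.1.** *For every $\pi=(f,\sigma)\in M$ and $x\in F(\sigma)$, there is $y\in\Gamma(\pi)$ with $f(y)\le_C f(x)$.*

*Proof.* The set $S:=\{y\in F(\sigma):f(y)\le_C f(x)\}$ contains $x$. It is closed by (3.1) and (3.2), and hence compact. By the Hahn–Banach theorem, some $\ell\in Y^*$ is positive on the open convex set $\operatorname{int}C$. Then $\ell\ge0$ on $C$, so $\ell\circ f$ is lower semicontinuous and has a minimizer $y$ on $S$. A feasible $z$ with $f(z)<_C f(y)$ would lie in $S$ and satisfy $\ell(f(z))<\ell(f(y))$. Thus $y\in\Gamma(\pi)$. □

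## 4 Generic Stability of the Solution Mapping

We begin with completeness. This is [4, Lemma 4.1], and we include its proof.

**Lemma 4.1.** *The metric space $(M,\rho)$ is complete.*

*Proof.* A Cauchy sequence $(f_n,g_n,b_n)$ converges uniformly to a bounded triple $(f,g,b)$, and $b$ is continuous. Lemma 2.3 gives the required semicontinuity of $f$ and $g(\cdot,t)$. For fixed $x,y,\lambda,t$, choose $\mu_n\in[0,1]$ as in (2.1) for $g_n(\cdot,t)$. Since $K$ is closed, any cluster point of $(\mu_n)$ satisfies (2.1) for $g(\cdot,t)$. Finally, choose $x_n\in F(g_n,b_n)$. This sequence has a cluster point in $A$, which is feasible for $(g,b)$ by Lemma 2.3(i). □

The following is the argument of [4, Theorem 4.2], with the hypothesis that it needs. It is used only to pass from essentiality to continuity.

**Proposition 4.2.** *Let $\pi=(f,\sigma)\in M$. If $F$ is lower semicontinuous at $\sigma$, then $\Gamma$ is upper semicontinuous at $\pi$.*

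*Proof.* Otherwise there are an open set $U\supseteq\Gamma(\pi)$, problems $\pi_n=(f_n,\sigma_n)\to\pi$ and points $x_n\in\Gamma(\pi_n)\setminus U$. We may assume that $x_n\to x\in A\setminus U$. By (3.1), $x$ is feasible. As $x\notin\Gamma(\pi)$, some $y\in F(\sigma)$ has $f(y)<_C f(x)$. Choose $y_n\in F(\sigma_n)$ with $y_n\to y$. Then (3.3) contradicts $x_n\in\Gamma(\pi_n)$. □

The hypothesis on $F$ cannot be omitted.

**Example 4.3.** Let $X=Y=Z=\mathbb R$, $C=K=[0,\infty)$ and $A=[0,1]$, and let $T$ be one point. Put
$$
f(x)=-x,\qquad g=0,\qquad g_n(x,t)=x/n,\qquad b=0 .
$$
Then $\pi_n=(f,(g_n,b))\to\pi=(f,(g,b))$ in $M$, while
$$
F(g,b)=[0,1],\qquad F(g_n,b)=\{0\},\qquad \Gamma(\pi)=\{1\},\qquad \Gamma(\pi_n)=\{0\}.
$$
So $F$ is not lower semicontinuous at $(g,b)$, and $\Gamma$ is not upper semicontinuous at $\pi$. Also, $\pi$ has a unique solution but is not essential. This disproves Lemma 3.4, Theorem 4.2 and Theorem 4.13 of [4], respectively. The error lies in Case 2 of the proof of that lemma, where a neighborhood that depends on $n$ is kept fixed as $n$ grows.

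The generic statement nevertheless holds without any additional hypothesis.

**Theorem 4.4.** *There is a dense $G_\delta$ subset $Q$ of $M$ such that $\Gamma:M\to2^A$ is continuous at every $\pi\in Q$. In particular, every $\pi\in Q$ is essential.*

*Proof.* Let $\mathcal B$ be the countable family of closed balls of $A$ with positive rational radii and centers in a fixed countable dense subset of $A$. Every neighborhood of a point of $A$ contains a member of $\mathcal B$ that is also a neighborhood of that point. For $B\in\mathcal B$, put
$$
V_B:=\{(f,\sigma)\in M:F(\sigma)\cap B=\emptyset\},\qquad
W_B:=\operatorname{int}\{\pi\in M:\Gamma(\pi)\cap B\ne\emptyset\}.
$$
Both sets are open in $M$; for $V_B$ this follows from (3.1) and the compactness of $B$. The boundary of an open set is closed and nowhere dense. By Lemma 4.1 and Baire's theorem,
$$
Q:=M\setminus\bigcup_{B\in\mathcal B}(\partial V_B\cup\partial W_B)
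$$
is a dense $G_\delta$ set. Fix $\pi=(f,\sigma)\in Q$.

*Step 1: $F$ is lower semicontinuous at $\sigma$.* Let $B\in\mathcal B$ be a neighborhood of a point of $F(\sigma)$. Then $\pi$ lies in neither $V_B$ nor $\partial V_B$, so a neighborhood of $\pi$ misses $V_B$. Thus $F(\sigma')$ meets $B$ for all $\sigma'$ near $\sigma$, as required. By Proposition 4.2, $\Gamma$ is upper semicontinuous at $\pi$.

*Step 2: $\Gamma$ is lower semicontinuous at $\pi$.* Let $B\in\mathcal B$ be a neighborhood of a point $x\in\Gamma(\pi)$. We must show that $\pi\in W_B$. For $\varepsilon>0$, put
$$
\pi^\varepsilon:=(f+\varepsilon\|\cdot-x\|e,\ \sigma)\in M .
$$
Since $A$ is bounded, $\pi^\varepsilon\to\pi$ as $\varepsilon\to0$. Since $\pi\notin\partial W_B$, it suffices to prove that every $\pi^\varepsilon$ lies in $W_B$.

Suppose that $\pi^\varepsilon\notin W_B$. Then there are $\pi_n=(f_n,\sigma_n)\to\pi^\varepsilon$ with $\Gamma(\pi_n)\cap B=\emptyset$. Step 1 gives $x_n\in F(\sigma_n)$ with $x_n\to x$. Proposition 3.1 gives $y_n\in\Gamma(\pi_n)$ with $f_n(y_n)\le_C f_n(x_n)$. Pass to a subsequence with $y_n\to y$. We have $y\ne x$, because each $y_n$ lies outside the neighborhood $B$ of $x$. By (3.1) and (3.2), applied to $\pi_n\to\pi^\varepsilon$,
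$$
y\in F(\sigma)\qquad\text{and}\qquad f(y)+\varepsilon\|y-x\|e\le_C f(x).
$$
As $\varepsilon\|y-x\|e\in\operatorname{int}C$, this gives $f(y)<_C f(x)$, contrary to $x\in\Gamma(\pi)$. □

**Remark 4.5.** Theorem 4.4 contains both Theorem 4.8 and Corollary 4.9 of [4]. Continuity at a point of $Q$ holds with respect to all perturbations in $M$, including those outside $Q$.

**Remark 4.6.** Convexity entered only in Lemma 4.1, where we checked that (2.1) survives uniform limits. The same proof therefore works for any nonempty compact set $A\subseteq X$ if natural quasiconvexity is deleted from the definition of $\Theta$.

## References

[1] X.D. Fan, C.Z. Cheng and H.J. Wang, Density of stable convex semi-infinite vector optimization problems, *Oper. Res. Lett.* 40 (2012) 140–143.

[2] M.K. Fort, Points of continuity of semicontinuous functions, *Publ. Math. Debrecen* 2 (1951) 100–102.

[3] X.J. Long, Y.Q. Huang and L.P. Tang, Generic stability of the solution mapping for set-valued optimization problems, *J. Inequal. Appl.* 2015 (2015) 349.

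[4] X.J. Long, Z.Y. Peng, X.K. Sun and X.B. Li, Generic stability of the solution mapping for semi-infinite vector optimization problems in Banach spaces, *Pac. J. Optim.* 13 (2017) 593–605.

[5] D.T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems, Vol. 319, Springer, 1989.

[6] Q. Luo, A note of stability of weakly efficient solution set for optimization with set-valued maps, *J. Appl. Math. Stochastic Anal.* 16 (2003) 267–273.

[7] T. Neubrunn and O. Náther, On a characterization of quasicontinuous multifunctions, *Časopis Pěst. Mat.* 107 (1982) 294–300.

[8] Z.Y. Peng, J.W. Peng, X.J. Long and J.C. Yao, On the stability of solutions for semi-infinite vector optimization problems, *J. Global Optim.*, DOI:10.1007/s10898-017-0553-6.

[9] M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361 (2021).

[10] S.W. Xiang and Y.H. Zhou, On essential sets and essential components of efficient solutions for vector optimization problems, *J. Math. Anal. Appl.* 315 (2006) 317–326.

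[11] J. Yu, Essential weak efficient solution in multiobjective optimization problems, *J. Math. Anal. Appl.* 166 (1992) 230–235.
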